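\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}

\title{No Trade-off between Mixing and Approximation Rates\\ for Functionals of Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Limit theorems for functionals of mixing processes involve three dependence conditions: a type of mixing, a rate of mixing and a rate of near-epoch approximation. Since the underlying process can be chosen freely, one may hope to improve one condition at the expense of the others. We prove that this is impossible in general. For $\alpha$-, $\beta$- and $\phi$-mixing at polynomial rates, and approximation exponents above $1/2$, the only inclusions between the resulting classes are the obvious ones. Even a geometrically $\phi$-mixing process may fail to be near-epoch dependent of size $-1/2$ on every $\psi$-mixing process, hence on every finitely dependent one. We also determine the worst-case error in approximating a mixing process by an $m$-dependent process. It is of order $1/m$ when the coefficients of absolute regularity are summable, and it is no smaller for finite-valued, geometrically $\phi$-mixing processes. The obstructions persist for ARMA processes with mixing innovations and a smooth marginal distribution.
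\end{abstract}

\section{Introduction and framework}\label{sec:intro}

Much of the asymptotic theory of time series is written for functionals
\[
X_t=f(Z_{t+j},\,j\in\Z)
\]
of a mixing process $Z$, which we call the base. This setting goes back to Ibragimov \cite{Ib} and Billingsley \cite{Bi}. It underlies functional central limit theorems (FCLTs) in econometrics \cite{DD}, limit theorems for $U$-statistics \cite{BBD} and Bahadur representations \cite{We}. Br\"autigam and Kratz \cite{BK} use it for a joint FCLT for a sample quantile and a measure of dispersion. They treat a $\phi$-mixing base and an absolutely regular base separately, and they discuss how their assumptions can be balanced against each other.

The base is not observed, and one process has many representations. Are the two cases of \cite{BK} therefore really different? More generally, can the base be made to mix faster, or in a stronger sense, if one accepts a slower approximation of $f$ by functions of finitely many coordinates? A positive answer would reduce much of the theory to the case of a finitely dependent base.

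There are reasons to expect one. Every finite-valued absolutely regular process is a functional of an independent and identically distributed (iid) sequence \cite{FO}; see also \cite{Sh}. Berbee's coupling \cite{Be} makes the two sides of a given gap of length $m$ independent, with a probability of error at most $\beta(m)$. Standard models, such as augmented GARCH processes, are exponentially close to $m$-dependent sequences \cite{Ho}. Berkes, H\"ormann and Schauer \cite{BHS} take approximability by such sequences as their dependence condition, and it is noted in \cite{DMR} that this cannot be compared directly with the mixing-type condition used there. The opposite direction, from approximation to mixing, is studied in \cite{He}.

The closest results that we know concern an iid base. A finite-valued absolutely regular process need not be a finitary factor of an iid sequence \cite{dJR}, and a $1$-dependent process need not be a function of finitely many iid variables \cite{BGM,HL}. On the positive side, Spinka \cite{Sp} codes every countable-valued $1$-dependent process from an iid sequence, with a coding radius whose tail is $O(1/k)$. None of these results says what can be achieved with a dependent base.

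In this paper we answer the questions above. No change of base improves the rate or the type of mixing in general, unless the approximation exponent drops to $1/2$ or below, which is where the FCLT of \cite{DD} ceases to apply. We also show that, in the worst case, no $m$-dependent approximation of a geometrically mixing process is of better order than cutting it into independent blocks.

Let us fix the definitions.

\begin{definition}[Mixing coefficients]
For a process $Y=(Y_t)_{t\in\Z}$, not necessarily stationary, put $\delta(A,B)=|\P(A\cap B)-\P(A)\P(B)|$ and
\[
\alpha_Y(n)=\sup\delta(A,B),\qquad
\phi_Y(n)=\sup\frac{\delta(A,B)}{\P(A)},\qquad
\psi_Y(n)=\sup\frac{\delta(A,B)}{\P(A)\P(B)}.
\]
The suprema run over $j\in\Z$ and over events $A\in\sigma(Y_t,t\le j)$ and $B\in\sigma(Y_t,t\ge j+n)$ of positive probability. Let $\beta_Y(n)$ be the supremum over $j$ of the total variation distance between the joint law of $(Y_t)_{t\le j}$ and $(Y_t)_{t\ge j+n}$ and the product of their laws. The process is $\tau$-mixing if $\tau_Y(n)\to0$, and $m$-dependent if $\alpha_Y(m+1)=0$. Absolute regularity is another name for $\beta$-mixing.
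\end{definition}

We always have $\alpha\le\beta\le\phi\le\psi$, and we order the four types accordingly. If $U$ and $V$ are measurable with respect to the past and the future in this definition, then
\begin{equation}\label{eq:cov}
|\Cov(U,V)|\le4\alpha_Y(n)\|U\|_\infty\|V\|_\infty,\qquad
|\Cov(U,V)|\le2\phi_Y(n)\|U\|_1\|V\|_\infty;
\end{equation}
see \cite{Ib,Bi,Br}.

\begin{definition}[Near-epoch dependence]
A \emph{representation} of a stationary, square integrable real process $X$ consists of a copy of $X$ and a process $Z$, the base, on one probability space. Its approximation constants are
\[
\nu(k)=\sup_t\big\|X_t-\E[X_t\mid Z_{t-k},\dots,Z_{t+k}]\big\|_2 .
\]
We call $X$ near-epoch dependent (NED) of size $-s$ on $Z$ if $\nu(k)=O(k^{-s'})$ for some $s'>s$.

For $\kappa,s>0$, the class $\cN_\tau(\kappa,s)$ consists of the processes that can be represented as a functional of a stationary base with $\tau_Z(n)=O(n^{-\kappa})$ and $\nu(k)=O(k^{-s})$.
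\end{definition}

Conditions (D1) and (D1$^*$) of \cite{BK} ask that $X$ belong to $\cN_\phi(\kappa,s)$, respectively $\cN_\beta(\kappa,s)$, for some $\kappa>3$ and $s>6$.

For two processes on one probability space we write
\[
D(X,Y)=\sup_t\P(X_t\ne Y_t).
\]
The infimum of $D(X,Y)$ over all $m$-dependent processes $Y$, and all couplings with $X$, is denoted by $D_m(X)$. Intervals are intervals of integers, except where they describe the values of a real process. We write $\langle\cdot,\cdot\rangle$ for the scalar product over the field $\F_2$.

Section~\ref{sec:main} states the main results and Section~\ref{sec:appl} applies them to ARMA processes. Section~\ref{sec:aux} presents the finite-valued processes on which they rest. All proofs are in Section~\ref{sec:proofs}.

\section{The Main Results}\label{sec:main}

We begin with the rate of mixing. The process in the following theorem is a functional of itself, with $\nu\equiv0$. Any attempt to replace it by a faster mixing base raises $\nu(k)$ to essentially $k^{-1/2}$.

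\begin{theorem}[Rate of mixing]\label{thm:rate}
Let $\lambda(n)$ be non-increasing with limit $0$, and assume $\lambda(n)\ge\rho^n$ for some $\rho\in(0,1)$. Let $\gamma_k>0$ tend to $0$. There is a stationary, pairwise independent process $X$ with values in $[0,1]$ and $\phi_X(n)=O(\lambda(n))$, with the following properties.
\begin{itemize}
\item[(i)] In every representation whose base is $\psi$-mixing or satisfies $\alpha_Z(n)=o(\lambda(1000n))$,
\[
\nu(k)\ge\gamma_k/\sqrt k\qquad\text{for infinitely many }k.
\]
\item[(ii)] For infinitely many $m$, every $m$-dependent process $Y$ satisfies $\sup_t\|X_t-Y_t\|_2\ge\gamma_m/\sqrt m$ in every coupling with $X$.
\end{itemize}
\end{theorem}

The type of mixing cannot be strengthened either, even at the price of a much slower rate.

\begin{theorem}[Type of mixing]\label{thm:type}
In each of the following two cases, there is a stationary process $X$ with values in $[0,1]$ such that every representation of the stated kind has $\nu(k)\ge k^{-1/2}(\log k)^{-3}$ for infinitely many $k$.
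\begin{itemize}
\item[(i)] $\beta_X(n)=O(n^{-\kappa})$ for all $\kappa$, and the base satisfies $\phi_Z(n)=o((\log n)^{-2})$.
\item[(ii)] $\alpha_X(n)=O(n^{-\kappa})$ for all $\kappa$, and the base is absolutely regular.
\end{itemize}
\end{theorem}

Together with an elementary example, the two theorems determine the inclusions between the classes.

\begin{corollary}[Classification]\label{cor:class}
Let $\tau\in\{\alpha,\beta,\phi\}$ and $\tau'\in\{\alpha,\beta,\phi,\psi\}$. Let $\kappa,\kappa',s>0$ and $s'>1/2$. Then
\[
\cN_\tau(\kappa,s)\subset\cN_{\tau'}(\kappa',s')
\quad\Longleftrightarrow\quad
\tau'\le\tau,\quad\kappa'\le\kappa\quad\text{and}\quad s'\le s .
\]
The same holds if all classes are restricted to bounded processes.
\end{corollary}

For approximation by $m$-dependent processes we obtain the exact worst-case order.

\begin{theorem}[$m$-dependent approximation]\label{thm:mdep}
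~
\begin{itemize}
\item[(i)] Every stationary process $X$ with values in a Polish space satisfies
\[
D_m(X)\le\frac{64}{m}\sum_{j=1}^m\beta_X(j),\qquad m\ge1,
\]
and the approximating process can be taken jointly stationary with $X$.
\item[(ii)] For every $\rho\in(0,1)$ there is a finite set $E$ with the following property. For each $m\ge1$, some stationary $E$-valued process $X$ has $\phi_X(n)\le\rho^n$ for all $n\ge3$ and
\[
D_m(X)\ge\frac{10^{-6}}{m+1}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:main}
~
\begin{enumerate}
\item By Theorem~\ref{thm:type}(i), condition (D1$^*$) of \cite{BK} covers processes that satisfy (D1) for no choice of base. By Theorem~\ref{thm:rate}, condition (D1) covers processes that are not NED of size $-1/2$ on any geometrically $\alpha$-mixing base.
\item Theorem~\ref{thm:mdep}(i) is the classical blocking bound, with the cuts arranged so as to keep stationarity. It shows that the order $m^{-1/2}$ in Theorem~\ref{thm:rate}(ii) is optimal when $\lambda$ is summable.
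\item For $\lambda(n)=n^{-\kappa}$ or $\lambda(n)=\rho^n$, the proof also gives a process for which the bound in Theorem~\ref{thm:rate}(i) takes the form $\nu(k)\ge k^{-1/2}e^{-C\sqrt{\log k}}$ for \emph{all} large $k$.
\item We do not settle the case $\tau=\psi$ of Corollary~\ref{cor:class}. Nor do we know whether the logarithmic rate in Theorem~\ref{thm:type}(i) can be dropped.
\end{enumerate}
\end{remark}

\noindent{\it Idea of the proof -}
Exact independence constrains a process on rare events too, whereas a small mixing coefficient does not. We build processes whose typical behaviour is incompatible with independence on a very rare event.
\begin{itemize}
\item Let three distant regions carry random words $v,w,v'\in\F_2^r$, in this order. We attach the bit $A=\langle v,w\rangle$ to the left and the bit $A'=\langle v',w\rangle$ to the right, up to a common random sign. When $w$ is hidden, the two sides look independent unless $v=v'$, an event of probability $2^{-r}$.
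\item Suppose that an $m$-dependent process reproduces both relations with high probability. The left relation is then independent of $v'$, and the right one of $v$. Both therefore survive conditioning on $v=v'$, where they force $A=A'$. This contradicts the independence of the two sides.
\item A $\phi$-mixing condition allows conditioning on rare events in the past only. For Theorem~\ref{thm:type}(i) we use a parity relation between $N$ slightly biased signs, and condition on them one at a time.
\item Each bit is stored as the parity of a long stretch of the process, so that a short gap hides it. Independent copies at different scales are then superposed.
\end{itemize}
Several ingredients are borrowed. The scalar product test for equality is standard in communication complexity \cite{KN}, and hiding a bit in a parity is the simplest form of secret sharing. The triangle inequality for disagreement probabilities is that of Bell \cite{Bell}. The difference between approximate and exact no-signalling constraints appears, for games, in \cite{LW}. Superposing independent processes is a usual way of building mixing examples; see \cite{Br}.

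\section{Application to ARMA processes}\label{sec:appl}

Two families of models are treated in \cite{BK}. Under the conditions imposed there, augmented GARCH($p,q$) processes are geometrically NED on their iid innovations \cite{Lee}, so they belong to every class $\cN_\tau(\kappa,s)$. ARMA($p,q$) processes with mixing innovations behave quite differently.

Let $X$ be a process from Theorem~\ref{thm:rate}, with $\gamma_k=1/\log(k+1)$, or from Theorem~\ref{thm:type}. Let $(\varsigma_t)$ be iid fair signs, independent of $X$, and define the innovations
\[
\epsilon_t=2\varsigma_t+X_t-\E X_0 .
\]
They are bounded and centred, and they mix at the rate stated for $X$. In the case of Theorem~\ref{thm:rate} they form a white noise. Let $B$ denote the backward shift.

\begin{corollary}\label{cor:arma}
Let $\Phi$ and $\Theta$ be polynomials without zeros in the closed unit disc, and let $\tilde X$ be the stationary solution of $\Phi(B)\tilde X_t=\Theta(B)\epsilon_t$. Then $\tilde X$ is geometrically NED on $\epsilon$. It is not NED of size $-1/2$ on any base of the kind named in the corresponding theorem.

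For $\tilde X_t=2^{-1/3}\tilde X_{t-1}+\epsilon_t$, the marginal law has a continuously differentiable density, which is positive at every quantile of order $p\in(0,1)$.
\end{corollary}

With the innovations of Theorem~\ref{thm:type}(i), this AR(1) process satisfies all assumptions of the absolutely regular version of the joint FCLT in \cite{BK}. No representation brings it under the $\phi$-mixing version.

\section{Auxiliary Results}\label{sec:aux}

\subsection{Three finite-valued processes}

Each of the following propositions provides an obstruction at a single scale $M$. In all three, $Y$ is an arbitrary process coupled with $X$.

\begin{proposition}\label{prop:one}
Let $d\ge1$, $M\ge3$ and $1\le r\le dM$ be integers, and let $\theta\in(0,1]$. There is a stationary, pairwise independent process $X$ with at most $3\cdot2^{d+4}$ values such that
\begin{itemize}
\item[(i)] $\phi_X(n)\le\theta\,2^{-\min(d(n-1),\,r)}$ for $n\ge3$, and $\phi_X(n)=0$ for $n>204M$;
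\item[(ii)] $D(X,Y)\ge10^{-6}\theta/M$ whenever $\alpha_Y(M)\le10^{-4}\theta\,2^{-r}$ or $\psi_Y(M)\le1/5$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:two}
There are constants $c_0>0$ and $N_0$ with the following property. For all integers $N\ge N_0$ and $M\ge2$, there is a stationary process $X$ with at most $96$ values such that
\begin{itemize}
\item[(i)] $\beta_X(2)\le e^{-c_0N}$, and $\beta_X(n)=0$ for $n>6NM$;
\item[(ii)] $D(X,Y)\ge10^{-5}/(N^2M)$ whenever $\phi_Y(M)\le10^{-4}/N$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:three}
For all integers $r,M$ with $20\le r\le M/2$, there is a stationary process $X$ with at most $96$ values such that
\begin{itemize}
\item[(i)] $\alpha_X(2)\le2^{-r/2}$, and $\alpha_X(n)=0$ for $n>5M$;
\item[(ii)] $D(X,Y)\ge10^{-4}/M$ whenever $\beta_Y(M)\le10^{-3}$.
\end{itemize}
\end{proposition}

\subsection{Superposition and cutting}

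The first lemma combines infinitely many scales in one real process.

\begin{lemma}\label{lem:sup}
Let $X^{(1)},X^{(2)},\dots$ be independent stationary processes with values in $\{0,\dots,Q-1\}$. Put $K=2Q$ and $X_t=\sum_{\ell\ge1}K^{-\ell}X^{(\ell)}_t$.
\begin{itemize}
\item[(i)] For $\tau\in\{\alpha,\beta,\phi\}$ we have $\tau_X(n)\le\sum_\ell\tau_{X^{(\ell)}}(n)$.
\item[(ii)] There are Borel maps $g_\ell$ such that $\P(g_\ell(W)\ne X_t^{(\ell)})\le16K^{2\ell}\|X_t-W\|_2^2$ for every real random variable $W$.
\item[(iii)] In every representation of $X$, and for all $k,\ell\ge1$, there is a process $Y$ with
\[
D(X^{(\ell)},Y)\le16K^{2\ell}\nu(k)^2\qquad\text{and}\qquad\tau_Y(3k)\le\tau_Z(k)\quad\text{for }\tau\in\{\alpha,\beta,\phi,\psi\}.
\]
\end{itemize}
\end{lemma}

The second lemma supplies the cuts for Theorem~\ref{thm:mdep}(i). A randomly shifted lattice would not do, because it is not finitely dependent.

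\begin{lemma}\label{lem:cuts}
For every $i\ge0$ there is a stationary random set $\Lambda_i\subset\Z$, unbounded in both directions, whose indicator process is $(30\cdot2^i)$-dependent and whose consecutive points are at distances in $[2^i,2^{i+1})$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

We prove the theorems in Section~\ref{ssec:thm}, the corollaries in Section~\ref{ssec:cor} and the auxiliary results in Section~\ref{ssec:aux}.

\subsection{Proofs of the Theorems}\label{ssec:thm}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
{\sf Step 1: Choice of the scales.}
Fix $d$ with $2^{-d}\le\rho^{1000}$, and put $Q=3\cdot2^{d+4}$, $K=2Q$ and $\theta_\ell=2^{-\ell}$. Set $\lambda_0=1$ and choose $k_1<k_2<\cdots$ so that
\[
\lambda_\ell:=\lambda(1000k_\ell)\le\tfrac12\min(\lambda_{\ell-1},\theta_\ell),\qquad
\gamma_{k_\ell}\le10^{-4}K^{-\ell}\theta_\ell .
\]
Let $r_\ell$ be the least integer with $\theta_\ell2^{-r_\ell}\le\lambda_\ell$. Then $\theta_\ell2^{-r_\ell}>\lambda_\ell/2$. Since $2^{-dk_\ell}\le\lambda_\ell\le\theta_\ell/2$, we also have $1\le r_\ell\le dk_\ell$.

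Take independent processes $X^{(\ell)}$ from Proposition~\ref{prop:one}, with parameters $d$, $M=3k_\ell$, $r_\ell$ and $\theta_\ell$, and superpose them as in Lemma~\ref{lem:sup}. The resulting process $X$ is pairwise independent. For $n\ge3$,
\[
\phi_X(n)\le\sum_\ell\theta_\ell2^{-d(n-1)}+\sum_{\ell:\,612k_\ell\ge n}\lambda_\ell\le(2^d+2)\lambda(n).
\]

{\sf Step 2: The lower bounds.}
Consider a representation as in (i). For all large $\ell$ we have $\psi_Z(k_\ell)\le1/5$ or $\alpha_Z(k_\ell)\le10^{-4}\theta_\ell2^{-r_\ell}$. Lemma~\ref{lem:sup}(iii) and Proposition~\ref{prop:one}(ii) give $16K^{2\ell}\nu(k_\ell)^2\ge10^{-6}\theta_\ell/(3k_\ell)$, so that
\begin{equation}\label{eq:lower}
\nu(k_\ell)\ge10^{-4}K^{-\ell}\theta_\ell\,k_\ell^{-1/2}.
\end{equation}
This proves (i). If $Y$ is $k_\ell$-dependent, so is $(g_\ell(Y_t))$. The same computation with Lemma~\ref{lem:sup}(ii) then proves (ii) for $m=k_\ell$.

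For the rates in Remark~\ref{rem:main}(3), drop the condition on $\gamma$ and take $k_\ell=2^{(\ell+\ell_0)^2}$ with $\ell_0$ large. The claim there follows from \eqref{eq:lower}, because $\nu$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
Let $K=192$ and choose $k_\ell$ with $\log k_\ell\ge\max(N_0,10^4K^\ell)$. Put $M_\ell=3k_\ell$ and $N_\ell=\lceil\log^2k_\ell\rceil$.

For (i), superpose the processes of Proposition~\ref{prop:two} with parameters $N_\ell$ and $M_\ell$. For every $\kappa>0$ and $n\ge2$,
\[
n^\kappa\beta_X(n)\le\sum_\ell(6N_\ell M_\ell)^\kappa e^{-c_0N_\ell}<\infty .
\]
If $\phi_Z(n)=o((\log n)^{-2})$, then $\phi_Z(k_\ell)\le10^{-4}/N_\ell$ for large $\ell$. Hence $16K^{2\ell}\nu(k_\ell)^2\ge10^{-5}/(N_\ell^2M_\ell)$, and
\[
\nu(k_\ell)\ge10^{-4}K^{-\ell}k_\ell^{-1/2}(\log k_\ell)^{-2}\ge k_\ell^{-1/2}(\log k_\ell)^{-3}.
\]

For (ii), use Proposition~\ref{prop:three} with $r=N_\ell$ and $M=M_\ell$. Now $n^\kappa\alpha_X(n)\le\sum_\ell(5M_\ell)^\kappa2^{-N_\ell/2}<\infty$ for $n\ge2$. For large $\ell$ we have $\beta_Z(k_\ell)\le10^{-3}$, and the resulting lower bound on $\nu(k_\ell)$ is larger than the one above.
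\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdep}]
(i) We use Berbee's form \cite[Theorem~4.4.7]{Be} of Goldstein's maximal coupling \cite{Go}. On an extension of the probability space there is a copy $(X'_j)_{j\ge1}$ of $(X_j)_{j\ge1}$, independent of $(X_t)_{t\le0}$, with
\[
\P(X_j'\ne X_j\text{ for some }j\ge n)=\beta_X(n)\qquad\text{for all }n\ge1.
\]
Let $\Pi_l$ be the conditional law of $(X'_1,\dots,X'_l)$ given $(X_t)_{t\le l}$.

Choose $i$ with $32\cdot2^i\le m<64\cdot2^i$, or $i=0$ if $m<32$. Take $\Lambda_i$ from Lemma~\ref{lem:cuts}, independent of $X$. For consecutive points $s<s+l$ of $\Lambda_i$, draw $(Y_{s+1},\dots,Y_{s+l})$ from the kernel $\Pi_l$ evaluated at $(X_{s+t})_{t\le l}$, using fresh randomness. The pair $(X,Y)$ is stationary.

Given $\Lambda_i$, each block of $Y$ has the law of the corresponding block of $X$. It is independent of $(X_t)_{t\le s}$ and of the earlier randomness, hence of all earlier blocks. Since $\Lambda_i$ meets $[0,m]$, the sequences $(Y_t)_{t\le0}$ and $(Y_t)_{t>m}$ are conditionally independent given $\Lambda_i$. Their conditional laws depend only on $\Lambda_i\cap(-\infty,0]$ and $\Lambda_i\cap(m,\infty)$, respectively. These two sets are independent; for $i=0$ note that $\Lambda_0=\Z$. So $Y$ is $m$-dependent, and
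\[
\P(X_0\ne Y_0)\le\sum_{1\le j<2^{i+1}}\P(-j\in\Lambda_i)\,\beta_X(j)\le2^{-i}\sum_{j=1}^m\beta_X(j)\le\frac{64}{m}\sum_{j=1}^m\beta_X(j).
\]

(ii) Choose $d$ with $2^{-d}\le\rho^{204}$. Apply Proposition~\ref{prop:one} with $M=\max(3,m+1)$, $r=dM$ and $\theta=1$. For $3\le n\le204M$ we have $\min(n-1,M)\ge n/204$, so $\phi_X(n)\le\rho^n$. The proof of the proposition gives $D_m(X)\ge10^{-3}/(406M)$, which is at least $10^{-6}/(m+1)$.
\end{proof}

\subsection{Proofs of Corollaries}\label{ssec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
The three conditions are clearly sufficient. For necessity, recall that every process is a functional of itself with $\nu\equiv0$.
\begin{itemize}
\item If $\kappa'>\kappa$ or $\tau'=\psi$, use Theorem~\ref{thm:rate} with $\lambda(n)=n^{-\kappa}$ and $\gamma_k=1/\log(k+1)$.
\item If $\tau'=\phi$ and $\tau\in\{\alpha,\beta\}$, use Theorem~\ref{thm:type}(i).
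\item If $\tau'=\beta$ and $\tau=\alpha$, use Theorem~\ref{thm:type}(ii).
\end{itemize}
There remains the case $s'>s$. Choose integers $k_\ell$ such that $c_\ell=k_\ell^{-s}$ satisfies $c_{\ell+1}\le c_\ell/8$. With iid fair bits $\xi_{t,\ell}$, put
\[
X_t=\sum_\ell c_\ell\,(\xi_{t,\ell}+2\xi_{t-3k_\ell,\ell}).
\]
On the iid base $(\xi_{t,\cdot})_{t\in\Z}$ we have $\nu(k)\le2\sum_{\ell:\,3k_\ell>k}c_\ell=O(k^{-s})$. Two possible values of $X_t$ with different $\ell$-th terms are at least $c_\ell/2$ apart. Suppose that some representation has $\nu(k)=o(k^{-s})$. By Chebyshev's inequality, applied at $t=0$ and $t=3k_\ell$, the bit $\xi_{0,\ell}$ can be recovered with probability tending to $1$ both from $(Z_t)_{t\le k_\ell}$ and from $(Z_t)_{t\ge2k_\ell}$. Then $\alpha_Z(k_\ell)\to1/4$, so the base is not $\alpha$-mixing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arma}]
The power series of $\Theta/\Phi$ and $\Phi/\Theta$ have geometrically decreasing coefficients. The first fact gives geometric NED on $\epsilon$. By the second, $\epsilon_t=\sum_{j\ge0}\pi_j\tilde X_{t-j}$, and on any base the approximation constants satisfy
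\[
\nu_\epsilon(2k)\le\nu_{\tilde X}(k)\sum_{j\le k}|\pi_j|+\|\tilde X_0\|_2\sum_{j>k}|\pi_j| .
\]
The ranges of $\epsilon_t$ for $\varsigma_t=1$ and $\varsigma_t=-1$ are a positive distance apart, so $X_t$ is a Lipschitz function of $\epsilon_t$. If $\tilde X$ were NED of size $-1/2$ on a base, the same would therefore hold for $X$. The theorems exclude this.

In the AR(1) case, split $2\sum_{j\ge0}2^{-j/3}\varsigma_{-j}$ according to $j$ modulo $3$. It is a sum of three independent uniform variables. Its density is thus continuously differentiable and positive exactly on $(-L,L)$, where $L=2/(1-2^{-1/3})$. The remaining part of $\tilde X_0$ is independent of this sum, and its support has diameter at most $L/2$. Hence $\tilde X_0$ has a continuously differentiable density, which is positive on an open interval and zero outside it.
\end{proof}

\subsection{Proofs of Auxiliary Results}\label{ssec:aux}

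The three constructions share the following setting. The letter at site $t$ is
\[
(\mu_t,u_t,z_t)\in\{0,1,2\}\times\F_2^d\times\F_2^4,\qquad z_t=(z_t^1,\dots,z_t^4).
\]
A site with $\mu_t>0$ is a \emph{marker}, and a marker with $\mu_t=2$ is \emph{red}. Under the \emph{reference law} all components are independent, $u_t$ and $z_t$ are uniform, a site is a marker with probability $p$, and a marker is red with probability $\theta$. Averages over components always refer to this law. We write $z^i[a,b)=\sum_{a\le t<b}z_t^i\in\F_2$, and similarly for other intervals.

We specify $X$ by giving the density $f_T$ of $X_T=(X_t)_{t\in T}$ with respect to the reference law, for each finite interval $T$. The formulas commute with translations and $f_\emptyset=1$. They define a stationary process provided they are \emph{consistent}: averaging $f_T$ over the letter at an endpoint $t$ of $T$ must give $f_{T\setminus\{t\}}$.

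In the lower bounds we may assume that $Y$ takes values in the same alphabet, by sending all other values to one letter. We write $\P_X,\E_X$ and $\P_Y,\E_Y$ for the two laws on the space of letter sequences.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
{\sf Step 1: Construction.}
Let $p=1/(100M)$. Read consecutive $u_t$ as one string of bits, and define three kinds of words in $\F_2^r$:
\begin{itemize}
\item $v_a$ consists of the first $r$ bits of $u_a\cdots u_{a+M-1}$;
\item $v'_e$ consists of the first $r$ bits of $u_{e-M+1}\cdots u_e$;
\item $w_{b,c}$ is obtained by cutting $u_b\cdots u_c$ into words of length $r$, padding the last one with zeros, and adding them.
\end{itemize}
For $y\in\F_2^r$ put
\[
C_{b,c}(y)=z^2[b,c)+z_c^4+\langle y,w_{b,c}\rangle .
\]
A \emph{span} is a pair $(a,b)$ of consecutive markers with $M\le b-a\le202M$. Let $(b,c)$ be a span with $c$ red. We attach to it up to two equations, called \emph{checks}:
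\begin{align*}
z^1[a,b)&=C_{b,c}(v_a)&&\text{if $(a,b)$ is a span (the left check, with support $[a,c]$),}\\
z^3(c,e]&=C_{b,c}(v'_e)&&\text{if $(c,e)$ is a span (the right check, with support $[b,e]$).}
\end{align*}
We call $[b,c]$ the \emph{body} of these checks, and $[a,b)$, respectively $(c,e]$, the \emph{arm}. Whether a check exists, and whether it holds, depends only on the letters in its support. We shall repeatedly use the following fact.
\begin{itemize}
\item[$(\ast)$] A check uses exactly one $z$-bit at each site of its support. The bits that it uses in its arm appear in no other check. Those that it uses in its body appear only in the checks with that body.
\end{itemize}
Give a check the sign $\chi=1$ if it holds and $\chi=-1$ otherwise, and set
\[
f_T=\prod_{\text{checks supported in }T}(1+\chi).
\]
Two checks with the same body have different first sites and different last sites. So the checks supported in $T$ that contain an endpoint $t$ of $T$ use different bits of $z_t$. Averaging over $z_t$ removes their factors, which proves consistency.

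All checks hold almost surely. Moreover, expand the product defining $f_T$. Every nonempty product of signs involves all the bits of some arm, hence $z$-bits at $M\ge3$ sites or more. It follows that $(\mu,u)$ has the reference law and that any two letters are independent. Every nonempty product also involves a $z^2$-bit or a $z^3$-bit. So, given $(\mu,u)$, the bits $z_t^1$ are iid and fair. By the symmetric argument, so are the bits $z_t^3$.

\medskip
{\sf Step 2: The mixing rate.}
Let $T^-$, $G$, $T^+$ be consecutive intervals with union $T$, where $|G|=n-1\ge2$. Then
\[
f_T=f_{T^-}f_{T^+}\prod(1+\chi),
\]
with the product over the checks supported in $T$ that meet $G$. Expand this product and average over $(z_t)_{t\in G}$.

A nonempty set of checks contributes only if all its $z$-bits in $G$ cancel. By $(\ast)$, each of its members then comes with the other check of the same body, and $G$ meets neither of their arms. As $G$ is an interval, it lies inside that body. Different bodies share at most one site, so the set consists of a single pair. The product of the two signs is
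\[
(-1)^{z^1[a,b)+z^3(c,e]+\langle v_a+v'_e,\,w_{b,c}\rangle}.
\]
The word $v_a$ is read in $T^-$ and the word $v'_e$ in $T^+$. The $d(n-1)$ bits of $(u_t)_{t\in G}$ enter $r'=\min(d(n-1),r)$ different coordinates of $w_{b,c}$. The average over these bits vanishes unless $v_a$ and $v'_e$ agree in those $r'$ coordinates.

The joint density of $(X_{T^-},X_{T^+})$ is therefore $f_{T^-}f_{T^+}(1+R)$. Here $|R|$ is at most the probability, over $(\mu_t)_{t\in G}$, that such a pair exists and that this agreement holds.

Fix the letters in $T^-$ and give $X_{T^+}$ its marginal law, under which $(\mu,u)$ has the reference law. The positions of the markers determine $a,b,c,e$. Given these positions, $c\ge\max G$ is red with probability $\theta$, and $v'_e$ is uniform and independent of the colours. Hence $\E|R|\le\theta2^{-r'}$ for every choice of the letters in $T^-$. Since $T^\pm$ are arbitrarily long, $\phi_X(n)\le\theta2^{-r'}$. If $n>204M$, no body contains $G$, and $R=0$. This proves (i).

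\medskip
{\sf Step 3: Test events.}
Divide an interval of length $406M$ into four zones of length $100M$, separated by three spaces of length $2M$. Let $\Delta$ be the total variation distance between the laws of $X$ and $Y$ on this interval. Since $\Delta\le406M\,D(X,Y)$, it suffices to prove
\begin{equation}\label{eq:goal}
\Delta\ge10^{-3}\theta .
\end{equation}

For $j=1,2,4$, let $E_j$ be the event that zone $j$ contains exactly one marker. Let $E_3$ be the event that zone $3$ contains exactly one marker and that it is red. Call these markers $a,b,c,e$, from left to right, and put $A=z^1[a,b)$ and $A'=z^3(c,e]$. For $y\in\F_2^r$ and $i\in\F_2$, define
\begin{align*}
V_y&=E_1\cap\{v_a=y\},&
V'_y&=E_4\cap\{v'_e=y\},\\
L_{y,i}&=V_y\cap E_2\cap\{A=i\},&
L'_{y,i}&=V'_y\cap E_3\cap\{A'=i\},\\
F&=E_1\cap E_2\cap E_3\cap\{A\ne C_{b,c}(v_a)\},&
F'&=E_2\cap E_3\cap E_4\cap\{A'\ne C_{b,c}(v'_e)\}.
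\end{align*}
Let $q=\P_X(E_1)=(1-p)^{100M-1}\ge\exp(-1)$. By Step~1,
\[
\P_X(V_y)=\P_X(V'_y)=q2^{-r},\qquad
\P_X(L_{y,i})=l:=q^22^{-r-1},\qquad
\P_X(L'_{y,i})=\theta l .
\]
Under $\P_X$, the event $F$ requires a marker in one of the first two spaces, since otherwise the left check exists and holds. The same argument applies to $F'$, and so
\[
\max\big(\P_X(F),\P_X(F')\big)\le\theta q^3\cdot4Mp=0.04\,\theta q^3 .
\]

\medskip
{\sf Step 4: An inequality on the event $v_a=v'_e$.}
The law of $Y$ may give too much mass to some words. We compensate with the weights
\[
\omega_y=\min\Big(1,\frac{q2^{-r}}{\P_Y(V_y)}\Big),\qquad
\omega'_y=\min\Big(1,\frac{q2^{-r}}{\P_Y(V'_y)}\Big),
\]
which are taken to be $1$ when the denominator vanishes. Put
\begin{align*}
S_0&=\sum_{y,i}\omega_y\omega'_y\,\P_Y\big(L_{y,i}\cap L'_{y,i+1}\big),\\
S_1&=\sum_y\omega_y\omega'_y\,\P_Y\big((V_y\cap F)\cap V'_y\big),\\
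S_2&=\sum_y\omega_y\omega'_y\,\P_Y\big(V_y\cap(F'\cap V'_y)\big).
\end{align*}
If $v_a=v'_e=y$ and $A\ne A'$, then one of $A$ and $A'$ differs from $C_{b,c}(y)$. Therefore
\begin{equation}\label{eq:triangle}
S_0\le S_1+S_2 .
\end{equation}

Each of the three sums, bracketed as above, has the form $S=\sum_jc_j\P_Y(A_j\cap B_j)$ with $0\le c_j\le1$. The events $A_j$ are disjoint and depend on the sites up to some $t$. The events $B_j$ are disjoint and depend on the sites from $t+M$ on. The separation lies in the second space for $S_0$, in the third for $S_1$ and in the first for $S_2$.

Write $S^*=\sum_jc_j\P_Y(A_j)\P_Y(B_j)$. Then
\begin{equation}\label{eq:decouple}
|S-S^*|\le\psi_Y(M)\,S^*\qquad\text{and}\qquad|S-S^*|\le4\alpha_Y(M).
\end{equation}
The first bound holds term by term. For the second, take independent fair signs $\sigma_j$. The difference $S-S^*$ is the average over these signs of $\Cov(\sum_j\sigma_jc_j\mathbf 1_{A_j},\sum_j\sigma_j\mathbf 1_{B_j})$. Both sums are bounded by $1$, so \eqref{eq:cov} applies.

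\medskip
{\sf Step 5: Conclusion.}
Since $\omega'_y\P_Y(V'_y)\le q2^{-r}$, we have $S_1^*\le q2^{-r}\P_Y(F)$. Likewise $S_2^*\le q2^{-r}\P_Y(F')$. Thus
\begin{equation}\label{eq:upperS}
2^r(S_1^*+S_2^*)\le0.08\,\theta q^4+2\Delta .
\end{equation}
Next put $l_{y,i}=\omega_y\P_Y(L_{y,i})$ and $l'_{y,i}=\omega'_y\P_Y(L'_{y,i})$. As $(1-\omega_y)\P_Y(V_y)=(\P_Y(V_y)-\P_X(V_y))^+$, we get
\[
\sum_{y,i}(l-l_{y,i})^+\le\sum_{y,i}\big(l-\P_Y(L_{y,i})\big)^++\sum_y(1-\omega_y)\P_Y(V_y)\le2\Delta .
\]
In the same way $\sum_{y,i}(\theta l-l'_{y,i})^+\le2\Delta$. Now sum the elementary inequality
\[
l_{y,i}\,l'_{y,i+1}\ge\theta l^2-l\,(l-l_{y,i})^+-l\,(\theta l-l'_{y,i+1})^+
\]
over the $2^{r+1}$ pairs $(y,i)$. This gives
\begin{equation}\label{eq:lowerS}
2^rS_0^*\ge0.5\,\theta q^4-2\Delta .
\end{equation}

If $\alpha_Y(M)\le10^{-4}\theta2^{-r}$, then \eqref{eq:triangle}--\eqref{eq:lowerS} yield $4\Delta\ge0.42\,\theta q^4-0.0012\,\theta$. If $\psi_Y(M)\le1/5$, they yield $S_0^*\le\frac32(S_1^*+S_2^*)$, and hence $5\Delta\ge0.38\,\theta q^4$. Since $q^4>0.018$, both cases give \eqref{eq:goal}.
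\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
{\sf Step 1: Construction.}
Let $d=1$, $p=1/M$, $\theta=1/N$ and $\eta=100/N$, with $N\ge200$. Write $\zeta_t^i=(-1)^{z_t^i}$. For markers $a<b$ put
\[
x(a,b)=\prod_{a\le t<b}\zeta_t^1\prod_{a<t\le b,\ \mu_t>0}\zeta_t^2 ,
\]
so that $x(a,b)\,x(b,c)=x(a,c)$.

A \emph{link} is an interval $J=[a,b]$ between consecutive markers, and we set $x_J=x(a,b)$. A \emph{chain} is an interval $I=[a,b]$ between consecutive red markers which has $b-a<6NM$ and contains at most $7N$ links. For a chain put
\[
\sigma_I=\zeta_a^3\zeta_b^4,\qquad
h_I=\prod_{J\subset I}\frac{x_J}{1+\eta x_J},\qquad
\bar h_I=\max\big(-2,\min(2,h_I)\big).
\]
Define
\[
f_T=\prod_{\text{links }J\subset T}(1+\eta x_J)\prod_{\text{chains }I\subset T}\big(1+\tfrac12\sigma_I\bar h_I\big).
\]
The signs $x_J$ and $\sigma_I$ use disjoint sets of bits, and $x_J$ uses a bit at every site of $J$. At an endpoint of $T$, average first over $z^3,z^4$ and then over $z^1,z^2$. This proves consistency.

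Under $\P_X$, the sequence $\mu$ has the reference law. Given $\mu$, the $x_J$ are independent with mean $\eta$. Given $\mu$ and the $x_J$, the sign $\sigma_I$ has mean $\bar h_I/2$.

Given $\mu$, each factor of $|h_I|$ has mean $1$, so $\E|h_I|=1$. Moreover, $\log|h_I|$ is a sum of at most $7N$ independent terms. Each has modulus at most $2\eta$ and, by Jensen's inequality, a non-positive mean. Hence $|h_I|$ is bounded by an absolute constant. Hoeffding's inequality gives $\P(|h_I|>2\mid\mu)\le e^{-c_1N}$ for an absolute constant $c_1>0$. Consequently
\begin{equation}\label{eq:clip}
\E\big[\,|h_I-\bar h_I|\,\big|\,\mu\big]\le\delta:=C_1e^{-c_1N},
\end{equation}
where $C_1$ is also absolute.

\medskip
{\sf Step 2: The mixing rate.}
Let $T$ be the union of consecutive intervals $T^-$, $\{0\}$, $T^+$. At most two chains contain $0$. Let $\tilde f_T$ be obtained from $f_T$ by replacing $\bar h_I$ with $h_I$ for these chains. Averaging first over the $\sigma_I$ and then over the $x_J$, we obtain from \eqref{eq:clip} that
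\[
\|f_T-\tilde f_T\|_1\le(1+\delta)^2-1 .
\]
In $\tilde f_T$, the factor of such a chain and the factors of its links have the product
\[
\prod_{J\subset I}(1+\eta x_J)+\tfrac12\sigma_I\prod_{J\subset I}x_J .
\]
So $\tilde f_T$ is affine in each $x_J$ with $0\in J$. Averaging over $z_0^1$ and $z_0^2$ replaces these signs by $0$, which leaves exactly $f_{T^-}f_{T^+}$. It follows that $\beta_X(2)\le(1+\delta)^2-1\le e^{-c_1N/2}$ for large $N$.

Now replace $\{0\}$ by a gap $G$ of at least $6NM$ sites. Every chain that meets $G$ has an endpoint in $G$. Averaging $f_T$ over $z^3,z^4$ in $G$, and then over $z^1,z^2$ in $G$, gives $f_{T^-}f_{T^+}$ exactly. This proves (i).

\medskip
{\sf Step 3: Test variables.}
Divide an interval of length $6NM$ into an initial part of length $NM$, then $N$ zones of length $4M$, and a final part of length $NM$. Let $a$ be the last red marker of the initial part and $b$ the first red marker of the final part. In zone $j$, let $a_j$ be the last marker of the first quarter and $b_j$ the first marker of the third quarter. Put
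\[
H=\zeta_a^3\zeta_b^4\,x(a,b),\quad
\xi_j=x(a_j,b_j),\quad
U_j=\zeta_a^3\,x(a,a_j),\quad
V_j=\zeta_b^4\,x(b_j,b).
\]
Each variable is set to $0$ if one of the markers in its definition does not exist. Then
\begin{equation}\label{eq:factor}
H\xi_j=U_jV_j .
\end{equation}
The variable $U_j$ depends only on the sites before the second quarter of zone $j$, and $V_j$ only on the sites after it. We need three facts about $X$, valid for large $N$:
\begin{equation}\label{eq:facts}
\E_XH\ge0.003,\qquad\E_X\xi_j\ge9/N,\qquad\E_XV_j=0 .
\end{equation}

For the first, $\E_X[H\mid\mu]$ vanishes unless $[a,b]$ is a chain $I$. In that case it equals $\frac12\E[\,|\bar h_I|\mid\mu]\ge(1-\delta)/2$. The interval contains $6N$ markers on average. So, as $N\to\infty$, the probability that $[a,b]$ is a chain tends to $(1-e^{-1})^2e^{-4}>0.007$, uniformly in $M$.

For the second, $\E_X[\xi_j\mid\mu]$ is always non-negative. It equals $\eta$ if $a_j$ and $b_j$ exist and the second quarter has no marker, an event of probability at least $(1-e^{-1})^2/4>0.09$.

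The third holds because $\P_X$ is invariant under changing all signs $\zeta_t^3$ and $\zeta_t^4$ simultaneously.

\medskip
{\sf Step 4: Conditioning one zone at a time.}
Let $\Delta$ be the total variation distance between the laws of $X$ and $Y$ on the interval. Assume that both $\Delta$ and $\phi:=\phi_Y(M)$ are at most $10^{-4}/N$. Define the non-negative weights
\[
W_0=1,\qquad W_j=\prod_{i\le j}(1-\xi_i).
\]
The last quarter of zone $j-1$ separates $W_{j-1}$ from $\xi_j$. By \eqref{eq:cov} and \eqref{eq:facts},
\[
\E_YW_j\le\big(1-9/N+2\Delta+2\phi\big)\,\E_YW_{j-1}\le(1-8/N)\,\E_YW_{j-1}.
\]
Thus $\E_YW_j\le1$ for all $j$, and $\E_YW_N\le e^{-8}$.

Since $W_{j-1}-W_j=\xi_jW_{j-1}$, identity \eqref{eq:factor} gives
\[
H=HW_N+\sum_{j=1}^NW_{j-1}U_jV_j .
\]
The second quarter of zone $j$ separates $W_{j-1}U_j$ from $V_j$. We have $\E_Y|W_{j-1}U_j|\le1$ and $|\E_YV_j|\le2\Delta$. Applying \eqref{eq:cov} once more,
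\[
|\E_YH|\le e^{-8}+N(2\Delta+2\phi)<0.001 .
\]
On the other hand, $\E_YH\ge0.003-2\Delta>0.002$ by \eqref{eq:facts}. This contradiction shows that $\phi_Y(M)\le10^{-4}/N$ forces $\Delta>10^{-4}/N$. As $\Delta\le6NM\,D(X,Y)$, statement (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $d=1$ and $p=1/M$; colours play no role. Put $v_a=(u_a,\dots,u_{a+r-1})$, $v'_b=(u_{b-r+1},\dots,u_b)$ and
\[
\chi_{a,b}=(-1)^{z^1[a,a+r)+z^2(b-r,b]+\langle v_a,v'_b\rangle}.
\]
Let $f_T=\prod(1+\chi_{a,b})$, with the product over consecutive markers $a<b$ in $T$ such that $M\le b-a\le5M$. Different factors use disjoint sets of $z$-bits, and each uses a bit at both of its endpoints. Hence the densities are consistent, $(\mu,u)$ has the reference law, and $\alpha_X(n)=0$ for $n>5M$.

We use Lindsey's inequality. If $v,v'$ are independent and uniform on $\F_2^r$, and $|g|,|g'|\le1$, then
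\begin{equation}\label{eq:lindsey}
\big|\E[g(v)g'(v')(-1)^{\langle v,v'\rangle}]\big|\le2^{-r/2}.
\end{equation}
It holds because the matrix $(2^{-r/2}(-1)^{\langle v,v'\rangle})$ is orthogonal.

Let $T$ be the union of $T^-$, $\{0\}$ and $T^+$. Let $a$ be the last marker in $T^-$ and $b$ the first marker in $T^+$. Averaging over the letter at $0$ gives $f_{T^-}f_{T^+}(1+R)$. Here $R=(1-p)\chi_{a,b}$ if both markers exist, $a+r\le0\le b-r$ and $M\le b-a\le5M$; otherwise $R=0$. Under the product of the laws of $X_{T^-}$ and $X_{T^+}$, condition on $a$ and $b$ and apply \eqref{eq:lindsey}. This gives $\alpha_X(2)\le2^{-r/2}$.

For (ii), take an interval of length $5M$, and let $\Delta$ be the total variation distance between the laws of $X$ and $Y$ on it. Let $a$ be the last marker among its first $M$ sites and $b$ the first marker among its last $M$ sites. Put $H=\chi_{a,b}$, or $H=0$ if either marker is missing. Then $\E_X[H\mid\mu]$ equals $1$ if $a$ and $b$ are consecutive markers, and $0$ otherwise. So
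\[
\E_XH\ge(1-e^{-1})^24^{-3}>0.006 .
\]
The variable $H$ depends only on the first $2M$ and the last $2M$ sites. Under the product of the laws of $X$ on these two stretches, its mean is at most $2^{-r/2}$ by \eqref{eq:lindsey}. Under the corresponding product for $Y$, its mean is therefore at most $2^{-r/2}+4\Delta$. Hence
\[
0.006\le2^{-r/2}+6\Delta+2\beta_Y(M).
\]
With $r\ge20$ and $\beta_Y(M)\le10^{-3}$, we get $5M\,D(X,Y)\ge\Delta\ge5\cdot10^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
For a finite or countable family of independent processes, each of the coefficients $\alpha$, $\beta$, $\phi$ of the joint process is at most the sum of the individual ones \cite[Section~5]{Br}. This gives (i).

Two digit sequences that first differ at an index $i\le\ell$ have sums at distance at least
\[
K^{-i}\Big(1-\frac{Q-1}{K-1}\Big)\ge\tfrac12K^{-\ell}.
\]
Let $g_\ell(w)$ be the $\ell$-th digit of the possible sum nearest to $w$, taking the smaller sum in case of a tie. Then $g_\ell(W)=X_t^{(\ell)}$ whenever $|W-X_t|<K^{-\ell}/4$, and Chebyshev's inequality gives (ii).

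For (iii), take $Y_t=g_\ell(\E[X_t\mid Z_{t-k},\dots,Z_{t+k}])$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
Holroyd and Liggett \cite{HL} construct a stationary $1$-dependent process with values in $\{1,2,3,4\}$ whose consecutive values are always different. Consecutive local minima of such a sequence are between $2$ and $6$ steps apart.

Start with $\Lambda_0=\Z$. Given $\Lambda_i$, label its points, in their natural order, by an independent copy of that process. The labelled set is stationary. It is also $(30\cdot2^i)$-dependent. Indeed, two half-lines at a larger distance are separated by a point of $\Lambda_i$. Given $\Lambda_i$, their labels are therefore independent, and the law of the labels on each half-line depends only on the points in that half-line.

Keep the points whose label is a local minimum. Consecutive kept points are at distances in $[2^{i+1},12\cdot2^i)$. Divide each interval between them into pieces of length $2^{i+1}$, letting the last piece absorb the remainder. Let $\Lambda_{i+1}$ be the set of endpoints of the pieces.

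Consecutive points of $\Lambda_{i+1}$ are at distances in $[2^{i+1},2^{i+2})$. Whether $t\in\Lambda_{i+1}$ is decided by the labelled points within distance $14\cdot2^i$ of $t$. So $\Lambda_{i+1}$ is $(58\cdot2^i)$-dependent, which completes the induction.
\end{proof}

\end{document}
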